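# Sharp exponents for the iteration count of a transformation-based discretization method in general semi-infinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The transformation-based discretization method solves general semi-infinite optimization problems by adaptively discretizing a fixed index set. Its known convergence estimate bounds the error by the current constraint violation, but does not tell how many iterations make this violation small. We count these iterations in the setting of that estimate. The iterates are local minimizers with non-vanishing radii, and they converge to a strict local minimizer of order $\rho$ at which the extended Mangasarian–Fromovitz constraint qualification holds. For $\rho=1$, only $o(\log(1/\varepsilon))$ iterates have a violation above $\varepsilon$. For $\rho=2$, $C^3$ data, $m\ge3$ variables and an index set in $\mathbb R^n$, their number is $O(\varepsilon^{-\min\{n,m-2\}/4})$, and this exponent cannot be lowered. For sufficiently smooth data we determine the exact worst-case exponent for every $\rho>1$, assuming for $\rho>2$ that the objective gradient does not vanish at the minimizer. Neither convexity nor the Reduction Ansatz is required. Finally, for data with Lipschitz gradients, we extend the error estimate to stationary iterates, without a condition on radii, if $\rho<2$ or if $\rho=2$ and the data are semialgebraic.

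**Keywords** Semi-infinite optimization · Discretization · Rate of convergence · Iteration complexity · Stationary points

**Mathematics Subject Classification** 90C34 · 90C30 · 65K05

## 1 Introduction

This paper deals with *general semi-infinite optimization problems*

$$\mathrm{GSIP}:\quad \min_{x\in M} f(x),\qquad M:=\{x\in X\mid g_i(x,y)\le 0\ \text{ for all } y\in Y(x),\ i\in I\}.$$

Here $X\subseteq\mathbb R^m$ is closed, $I$ is finite, $f$ and $g_i$ are continuous, and the index sets $Y(x)$ are compact. Feasibility of $x$ is decided by the *lower level problems*

$$Q_i(x):\quad \max_{y\in Y(x)} g_i(x,y).$$

Schwientek et al. (2021) treat the case in which all $Y(x)$ are images of one compact set $Z\subseteq\mathbb R^n$. Their *transformation-based discretization method* (TDM) solves the problems $Q_i(x)$ and uses the solutions to refine a discretization of $Z$, following Blankenship and Falk (1976). Their Theorem 2 concerns iterates $x^k$ that converge to a strict local minimizer $x^*$ of order $\rho\in\{1,2\}$. Under a constraint qualification and a condition on the radii of local optimality, it gives

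$$0\le f(x^*)-f(x^k)\le c\,\alpha_k,\qquad \|x^k-x^*\|\le c\,\alpha_k^{1/\rho}\tag{1}$$

for large $k$, where $\alpha_k$ is the largest constraint violation at $x^k$. The theorem does not say how fast $\alpha_k$ tends to zero.

Several results address this question in other settings. For Lipschitz constraints on a compact set, the Blankenship–Falk algorithm reaches violation $\varepsilon$ in $O(\varepsilon^{-m})$ iterations (Mutapcic and Boyd 2009; Turan et al. 2023, Theorem 5). Still (2001) estimates the error of a grid by its mesh size. For smooth data, $\rho=2$ and a suitable treatment of the boundary, his results give violation $O(k^{-2/n})$ and distance $O(k^{-1/n})$ with $k$ grid points.

For classes of convex problems, rates $O(1/k)$ are known (Oustry and Cerulli 2023), as are linear rates under non-degeneracy conditions (Flinth et al. 2021; Bredies et al. 2024). Seidel (2020) and Seidel and Küfer (2022) show by example that the Blankenship–Falk algorithm may converge only linearly if $\rho=2$. They obtain quadratic convergence for a modified method under the Reduction Ansatz, strong stability and unique lower level solutions.

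We analyze the unmodified method for non-convex problems, and we allow infinitely many active indices. Put

$$\gamma_z:=\frac{n(\rho-1)}{2\rho},\qquad \gamma_x:=\frac{\max\{0,\ (m-2)(\rho-1),\ (m-1)(\rho-2)\}}{2\rho},\qquad \gamma:=\min\{\gamma_x,\gamma_z\}.\tag{2}$$

Suppose that the hypotheses behind (1) hold with some $\rho>1$, that the data are $C^3$, and that $Df(x^*)\neq0$ in case $\rho>2$. If $\gamma>0$, we show that only $O(\varepsilon^{-\gamma})$ iterates have $\alpha_k>\varepsilon$. Less smoothness suffices, and under our smoothness conditions no smaller exponent is valid. For $\rho=2$ and $m\ge3$ the exponent is

$$\gamma=\tfrac14\min\{n,\ m-2\}.$$

In particular, for $\rho=2$ the best of the first $k$ iterates has violation $O(k^{-4/n})$ and distance $O(k^{-2/n})$. These orders are twice those quoted above for grids, and they need no condition on boundary points.

Our upper bounds use the parametrization of monotone sets due to Minty (1962). A related device underlies the approximation of convex bodies by polytopes in Dudley (1974) and Bronshtein and Ivanov (1975).

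Section 2 recalls the method. In Sect. 3 we prove the upper bounds, and in Sect. 4 we show that the exponents are sharp. Section 5 removes the condition on the radii for two classes of problems. Section 6 lists what remains open.

## 2 The transformation-based discretization method (TDM)

*Transformation:* The following is assumed throughout.

**Assumption 1** There are a non-empty compact set $Z\subseteq\mathbb R^n$, $n\ge1$, and a continuous map $t$ on $X\times Z$ with $t(x,Z)=Y(x)$ for every $x\in X$.

We write

$$\tilde g_i(x,z):=g_i(x,t(x,z)),\qquad \alpha(x):=\max\Big\{0,\ \max_{i\in I}\max_{z\in Z}\tilde g_i(x,z)\Big\}.$$

Then $\alpha$ is continuous and $M=\{x\in X\mid\alpha(x)=0\}$. Norms are Euclidean unless marked otherwise, and $D_1$ denotes the derivative with respect to $x$.

*Discretization:* For a finite set $\dot Z\subseteq Z$ we consider

$$\mathrm{SIP}(\dot Z):\quad \min_{x\in X} f(x)\quad\text{s.t.}\quad \tilde g_i(x,z)\le0\ \text{ for all } z\in\dot Z,\ i\in I.$$

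**Algorithm 1** (TDM with tolerance zero)

1. Choose a finite non-empty set $\dot Z_0\subseteq Z$ and put $k=0$.
2. Find a solution $x^k$ of $\mathrm{SIP}(\dot Z_k)$. Stop if $\alpha_k:=\alpha(x^k)=0$.
3. For each $i\in I$ find a global solution $y$ of $Q_i(x^k)$. If $g_i(x^k,y)>0$, select $z\in Z$ with $t(x^k,z)=y$.
4. Add the selected points to $\dot Z_k$ to obtain $\dot Z_{k+1}$, increase $k$, and return to Step 2.

We consider runs that do not stop, so that $\alpha_k>0$ for all $k$. Since $t(x^k,\cdot)$ maps $Z$ onto $Y(x^k)$, iteration $k$ adds a point $z^k$ with $\tilde g_{i_k}(x^k,z^k)=\alpha_k$ for some $i_k\in I$. The functions $h_k:=\tilde g_{i_k}(\cdot,z^k)$ satisfy

$$h_k(x^k)=\alpha_k,\qquad h_j(x^k)\le\alpha_k\ \text{ for all } j,\qquad h_j(x^k)\le0\ \text{ for } j<k.\tag{3}$$

The violations need not decrease monotonically. We therefore measure the effort by

$$N(\varepsilon):=\#\{k\mid\alpha_k>\varepsilon\}\qquad\text{and}\qquad K(\varepsilon):=\min\{k\mid\alpha_k\le\varepsilon\}.$$

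Clearly $K(\varepsilon)\le N(\varepsilon)$. Our upper bounds are for $N$ and our lower bounds are for $K$.

## 3 Convergence results

We first collect the hypotheses behind (1), now for any real $\rho\ge1$.

**Assumption 2** The point $x^*\in M$ has an open neighborhood $U\subseteq X$ with the following properties.

(i) There is $q>0$ with $f(x)-f(x^*)\ge q\|x-x^*\|^\rho$ for all $x\in M\cap U$.

(ii) The function $f$ is Lipschitz continuous on $U$, and the derivatives $D_1\tilde g_i$ exist and are continuous on $U\times Z$.

(iii) There is $\xi\in\mathbb R^m$ with $D_1\tilde g_i(x^*,z)\xi\le-1$ whenever $\tilde g_i(x^*,z)=0$.

The requirement $U\subseteq X$ allows us to move along $\xi$, as is also done in the proof of (1). Finitely many inequality constraints that are active at $x^*$ can be listed among the $g_i$.

**Assumption 3** The iterates converge to $x^*$. There is $\delta>0$ such that every $x^k$ minimizes $f$ over the feasible points of $\mathrm{SIP}(\dot Z_k)$ within distance $\delta$ of $x^k$.

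For $\rho>1$ we use one or both of the following smoothness conditions.

- $(\mathrm S_z)$ For some open set $V\supseteq Z$, each $D_1\tilde g_i$ extends to a continuous map on $U\times V$ whose first and second derivatives with respect to $z$ exist and are continuous.
- $(\mathrm S_x)$ The function $f$ is differentiable on $U$. The maps $Df$ and $D_1\tilde g_i(\cdot,z)$ are Lipschitz continuous on $U$ with a common constant.

If $f$, $g_i$ and $t$ are $C^3$ on open sets containing their domains, both conditions hold after shrinking $U$.

The first lemma is the argument of Still (2001) and Schwientek et al. (2021), stated for arbitrary points.

**Lemma 1** *Let Assumption 2 hold. There are a closed ball $B\subseteq U$ around $x^*$ and constants $q_0,c_0>0$ such that the following holds for every $x\in B$.*

*(i) If $\tilde g_i(x,z)\ge0$, then $D_1\tilde g_i(x,z)\xi\le-\frac12$.*

*(ii) The point $\bar x:=x+2\alpha(x)\xi$ lies in $M\cap U$.*

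*(iii) We have $q_0\|x-x^*\|^\rho\le f(x)-f(x^*)+c_0\alpha(x)$.*

*Proof* By continuity and compactness of $Z$, (i) holds on some ball $B'\subseteq U$ around $x^*$. Choose $B$ so small that $\alpha\le1$ on $B$ and $[x,\bar x]\subseteq B'$ for $x\in B$.

On $[0,2\alpha(x)]$, the function $s\mapsto\tilde g_i(x+s\xi,z)$ has derivative at most $-\frac12$ wherever it is non-negative. If it were positive at the right end point, it would be positive on the whole interval. Its final value would then be at most $\alpha(x)-\alpha(x)=0$, a contradiction. This proves (ii).

Now $q\|\bar x-x^*\|^\rho\le f(\bar x)-f(x^*)\le f(x)-f(x^*)+O(\alpha(x))$. Together with $\|x-x^*\|^\rho\le2^{\rho-1}(\|\bar x-x^*\|^\rho+\|\bar x-x\|^\rho)$ and $\alpha(x)^\rho\le\alpha(x)$, this gives (iii). □

Under Assumption 3, both $x^{k+1}$ and $x^*$ are feasible for $\mathrm{SIP}(\dot Z_k)$, and for large $k$ they are within distance $\delta$ of $x^k$. Hence

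$$f(x^k)\le f(x^{k+1})\le f(x^*)\quad\text{for large }k.\tag{4}$$

By Lemma 1 there is then a constant $c$ with

$$\|x^k-x^*\|\le c\,\alpha_k^{1/\rho},\qquad |f(x^k)-f(x^*)|\le c\,\alpha_k\quad\text{for large }k.\tag{5}$$

We have $\alpha_k\to0$, and all $\alpha_k$ are positive. For small $a$, the indices with $\alpha_k\le a$ are therefore as large as we wish. We use this without further mention.

The next lemma settles the case in which the distance is of the order of the violation. Fast convergence at minimizers of order one is familiar under stronger regularity assumptions (cf. Seidel 2020).

**Lemma 2** *Let Assumption 2 hold, let $x^k\to x^*$, and let $\|x^k-x^*\|\le c\,\alpha_k$ for large $k$. Then $N(\varepsilon)=o(\log(1/\varepsilon))$.*

*Proof* Put $d_k:=x^k-x^*$ and $p_k:=Dh_k(x^*)$, and choose $S>0$ with $\|p_k\|\le S$ for all $k$. The maps $D_1\tilde g_i$ are uniformly continuous on $B\times Z$, so

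$$h_j(x^k)=h_j(x^*)+p_jd_k+o(\alpha_k)\quad\text{as }k\to\infty,\text{ uniformly in }j.\tag{6}$$

We claim that $h_k(x^*)=o(\alpha_k)$. It suffices to show this along subsequences with $i_k=i$ and $z^k\to\bar z$. Along such a subsequence $\tilde g_i(x^*,\bar z)=\lim\alpha_k=0$, and hence

$$\alpha_k\ge\tilde g_i(x^k,\bar z)=p_kd_k+o(\alpha_k).$$

By (6), we get $0\ge h_k(x^*)=\alpha_k-p_kd_k+o(\alpha_k)\ge o(\alpha_k)$. This proves the claim, and it also shows $p_kd_k/\alpha_k\to1$.

Fix $R>1$, and let $j<k$ with $\alpha_j,\alpha_k\in(a,Ra]$. If $a$ is small enough, the claim, (3) and (6) give

$$p_jd_j/\alpha_j\ge\tfrac34,\qquad p_jd_k/\alpha_k\le\tfrac14.$$

The vectors $d_k/\alpha_k$ with $\alpha_k\in(a,Ra]$ thus have mutual distances at least $1/(2S)$ and norms at most $c$. There are at most $(1+4Sc)^m$ of them. Consequently

$$\limsup_{\varepsilon\downarrow0}\frac{N(\varepsilon)}{\log(1/\varepsilon)}\le\frac{(1+4Sc)^m}{\log R},$$

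and $R$ was arbitrary. □

All other cases are reduced to a packing estimate.

**Lemma 3** *Let $d\ge0$ and $P,R,a>0$. Let $p_j,u_j\in\mathbb R^d$, $j\in J$, satisfy $\|p_j\|\le P$, $\|u_j\|\le R$ and $(p_j-p_k)^\top(u_j-u_k)\ge a$ for $j\ne k$. Then*

$$|J|\le\big(1+2\sqrt{PR/a}\,\big)^d.$$

*Proof* For $d=0$ the hypothesis forces $|J|\le1$. Otherwise put $v_j:=\sqrt{R/P}\,p_j+\sqrt{P/R}\,u_j$. Then $\|v_j\|\le2\sqrt{PR}$ and

$$\|v_j-v_k\|^2\ge4(p_j-p_k)^\top(u_j-u_k)\ge4a.$$

The open balls of radius $\sqrt a$ around the $v_j$ are disjoint, and a comparison of volumes gives the bound. □

We can now state the main result. The constants may depend on the problem and on the run.

**Theorem 1** *Let Assumptions 1–3 hold, and let $\gamma_z,\gamma_x$ be given by (2).*

*(i) If $\rho=1$, then $N(\varepsilon)=o(\log(1/\varepsilon))$.*

*(ii) If $\rho>1$ and $(\mathrm S_z)$ holds, then $N(\varepsilon)=O(\varepsilon^{-\gamma_z})$.*

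*(iii) Let $\rho>1$ and let $(\mathrm S_x)$ hold. In case $\rho>2$, assume also $Df(x^*)\neq0$. Then $N(\varepsilon)=O(\varepsilon^{-\gamma_x})$ if $\gamma_x>0$, and $N(\varepsilon)=O(\log^2(1/\varepsilon))$ if $\gamma_x=0$.*

*Proof* Assertion (i) follows from (5) and Lemma 2. For the other two, let $a>0$ be small and put

$$J(a):=\{k\mid a<\alpha_k\le2a\},\qquad r:=c\,(2a)^{1/\rho}.$$

By (5), $\|x^k-x^*\|\le r$ for $k\in J(a)$. We bound $|J(a)|$ and then sum over $a=\varepsilon,2\varepsilon,4\varepsilon,\dots$ up to a fixed threshold. Only finitely many $\alpha_k$ exceed that threshold.

*Proof of (ii):* Cover $Z$ by finitely many closed balls contained in $V$. It suffices to count the indices $k\in J(a)$ for which $i_k$ is a given $i$ and $z^k$ lies in a given ball. On that ball define

$$G_k(z):=\int_0^1D_1\tilde g_i\big(x^*+s(x^k-x^*),z\big)(x^k-x^*)\,ds.$$

For $z\in Z$ we have $G_k(z)=\tilde g_i(x^k,z)-\tilde g_i(x^*,z)$. By $(\mathrm S_z)$, the gradient and the Hessian of $G_k$ are bounded by $Lr$, where $L>0$ does not depend on $k$ or $a$.

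For $j<k$, (3) gives

$$\tilde g_i(x^k,z^k)-\tilde g_i(x^k,z^j)>a,\qquad \tilde g_i(x^j,z^j)-\tilde g_i(x^j,z^k)\ge0.$$

In the sum of these inequalities we may replace $\tilde g_i(x^k,\cdot)$ by $G_k$ and $\tilde g_i(x^j,\cdot)$ by $G_j$, because the terms $\tilde g_i(x^*,\cdot)$ cancel. With $w_k:=\nabla G_k(z^k)$, Taylor's formula yields

$$a<G_k(z^k)-G_k(z^j)+G_j(z^j)-G_j(z^k)\le(w_k-w_j)^\top(z^k-z^j)+Lr\|z^k-z^j\|^2.$$

Lemma 3 applies to the pairs $(w_k+Lr\,z^k,\ z^k)$ with $P=O(r)$ and $R=O(1)$. Hence $|J(a)|=O((r/a)^{n/2})=O(a^{-\gamma_z})$, and summation proves (ii).

*Proof of (iii), degenerate cases:* Suppose that $Df(x^*)=0$, so that $\rho\le2$. Take $\bar x^k$ from Lemma 1 and put $\beta_k:=\|\bar x^k-x^*\|$. For large $k$, (4) and $(\mathrm S_x)$ give

$$q\beta_k^2\le q\beta_k^\rho\le f(\bar x^k)-f(x^k)=O\big((\beta_k+\alpha_k)\alpha_k\big).$$

Thus $\beta_k=O(\alpha_k)$ and $\|x^k-x^*\|=O(\alpha_k)$. If $m=1$ and $Df(x^*)\ne0$, the last bound follows from the second inequality in (5). In both cases Lemma 2 gives more than is claimed.

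*Removal of one variable:* Now let $Df(x^*)\ne0$ and $d:=m-1\ge1$. Near $x^*$ we use coordinates $(u,\tau)\in\mathbb R^d\times\mathbb R$. Here $\tau=f(x)-f(x^*)$, and $u$ is the orthogonal projection of $x-x^*$ onto $\ker Df(x^*)\cong\mathbb R^d$.

By $(\mathrm S_x)$ and the inverse function theorem, this change of coordinates and its inverse have Lipschitz derivatives. On a ball around the origin of the new coordinates, the gradients of all $h_j$ are therefore bounded by some $S$ and Lipschitz continuous with some constant $2L$, where $L\ge1$.

For $k\in J(a)$, the coordinates of $x^k$ satisfy $\|u_k\|\le r$ and $|\tau_k|\le2ca$. We can thus split $J(a)$ into a bounded number of classes such that, within each class,

$$|\alpha_j-\alpha_k|\le a/16,\qquad S|\tau_j-\tau_k|\le a/16.$$

Fix one class, and let $s_j$ be the gradient of $h_j$ with respect to $u$ at $(u_j,\tau_j)$. Write $\Delta:=\|u_j-u_k\|$. Then $h_j(x^k)\ge\alpha_j+s_j^\top(u_k-u_j)-L\Delta^2-a/16$, and (3) gives

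$$s_j^\top(u_k-u_j)\le L\Delta^2-\tfrac78a\quad\text{for }j<k,\tag{7}$$

$$s_j^\top(u_k-u_j)\le L\Delta^2+\tfrac18a\quad\text{for all }j,k.\tag{8}$$

We divide the class according to the size of $s_j$, with the threshold

$$\sigma_0:=4L\max\{r,\ a/r\}\ge4L\sqrt a.$$

*Small gradients:* Consider the indices with $\|s_j\|_\infty\le\sigma_0$. For $j<k$, add (7) to (8) with $j$ and $k$ interchanged. This gives

$$(s_j-s_k)^\top(u_j-u_k)+2L\Delta^2\ge\tfrac34a.$$

Apply Lemma 3 to the pairs $(s_j+2Lu_j,\ u_j)$ with $P=O(\sigma_0)$ and $R=r$. The number of these indices is

$$O\big(1+(r^2/a)^{d/2}\big).\tag{9}$$

*Large gradients:* Let $\sigma=2^l\sigma_0<S$ with an integer $l\ge0$, and consider the indices with $\sigma<\|s_j\|_\infty\le2\sigma$. Group them by the position and the sign of an entry of $s_j$ of largest modulus. There are at most $2d$ groups. In one group, after permuting and reflecting coordinates, we can write

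$$s_j=\sigma_j(\nu_j,1),\qquad u_j=(v_j,w_j),$$

with $\sigma<\sigma_j\le2\sigma$, $\nu_j\in[-1,1]^{d-1}$ and $v_j\in\mathbb R^{d-1}$.

For $j<k$, divide (7) by $\sigma_j$, divide the interchanged (8) by $\sigma_k$, and add. The terms $w_j-w_k$ cancel, and we obtain

$$(\nu_j-\nu_k)^\top(v_j-v_k)+\frac{2L\Delta^2}{\sigma}\ge\frac{5a}{16\sigma}.\tag{10}$$

Using (8) in both directions, we also find

$$|w_j-w_k|\le\sqrt d\,\|v_j-v_k\|+\frac{L\Delta^2}{\sigma}+\frac a{8\sigma}.$$

Since $\Delta\le2r$ and $\sigma\ge4Lr$, the middle term is at most $\Delta/2$. Hence $\Delta\le4\sqrt d\,\|v_j-v_k\|+a/(4\sigma)$. Together with $\sigma^2\ge4La$, this implies

$$\frac{2L\Delta^2}{\sigma}\le\frac{64dL}{\sigma}\|v_j-v_k\|^2+\frac a{16\sigma}.$$

Put $p_j:=\nu_j+64dL\,v_j/\sigma$. Then $\|p_j\|\le17d$, and (10) yields

$$(p_j-p_k)^\top(v_j-v_k)\ge\frac a{4\sigma}.$$

We apply Lemma 3 in dimension $d-1$. Since $\sigma r/a\ge4$, the group has $O((\sigma r/a)^{(d-1)/2})$ elements.

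For $d\ge2$ the sum over $l$ is geometric and is $O((r/a)^{(d-1)/2})$. For $d=1$ it has $O(\log(1/a))$ bounded terms. Adding (9) and inserting the value of $r$, we arrive at

$$|J(a)|=O\Big(1+a^{-\frac{(m-1)(\rho-2)}{2\rho}}+a^{-\frac{(m-2)(\rho-1)}{2\rho}}\Big),$$

with an additional term $O(\log(1/a))$ if $m=2$. Summation over $a$ proves (iii). □

The theorem turns (1) into an estimate in terms of $k$.

**Corollary 1** *Let Assumptions 1–3 hold, and let $j(k)$ minimize $\alpha_j$ over $0\le j\le k$. If Theorem 1 gives $N(\varepsilon)=O(\varepsilon^{-\theta})$ with $\theta>0$, then*

$$f(x^*)-f(x^k)=O(k^{-1/\theta}),\qquad \alpha_{j(k)}=O(k^{-1/\theta}),\qquad \|x^{j(k)}-x^*\|=O(k^{-1/(\rho\theta)}).$$

*If $\rho=1$, all three quantities converge R-superlinearly to zero.*

*Proof* We have $N(\alpha_{j(k)}/2)\ge k+1$. This gives $\alpha_{j(k)}=O(k^{-1/\theta})$, and for $\rho=1$ it gives $\alpha_{j(k)}^{1/k}\to0$. Since $j(k)\to\infty$, (4) yields $0\le f(x^*)-f(x^k)\le f(x^*)-f(x^{j(k)})$ for large $k$. The remaining bounds follow from (5). □

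## 4 Counterexamples for faster rates of convergence

The exponent $\gamma$ is attained even if all discretized problems are solved globally, and regardless of how ties are broken.

**Theorem 2** *Let $m,n\ge1$ and $\rho>1$ be such that $\gamma>0$. Let $\psi$ be a positive function with $\psi(\varepsilon)\to0$ as $\varepsilon\downarrow0$. There is a problem with $X\subseteq\mathbb R^m$ and $Z\subseteq\mathbb R^n$ that satisfies Assumptions 1 and 2, $(\mathrm S_x)$, $(\mathrm S_z)$ and $Df(x^*)\ne0$, and there is an initial discretization, with the following properties.*

*(i) Every run of Algorithm 1 with global solutions in Step 2 is infinite, satisfies Assumption 3, and has*

$$K(\varepsilon)\ge\psi(\varepsilon)\,\varepsilon^{-\gamma}\quad\text{for a sequence of values }\varepsilon\downarrow0.$$

*(ii) If $n\le m-3$, or if $n\ge m-1$ and $\rho\ge m$, every such run satisfies $\alpha_k\ge c\,(k+1)^{-1/\gamma}$ for all $k$, with some $c>0$. In these cases $K(\varepsilon)$ and $N(\varepsilon)$ have the exact order $\varepsilon^{-\gamma}$.*

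The proof rests on three examples. Each has a single constraint $g$, the index set $Y(x)=Z$, the transformation $t(x,z)=z$, a compact convex set $X$, and the unique global minimizer $x^*=0$ with $f(0)=0$.

In each example $g$ is uniformly Lipschitz in $x$. By (3), the iterates with $\alpha_k>\varepsilon$ have mutual distances at least a fixed multiple of $\varepsilon$. Hence $\alpha_k\to0$ in every infinite run. All accumulation points are then feasible with $f\le0$, so $x^k\to0$. Assumption 3 therefore holds as soon as the run is infinite.

Let $\mathbb S^n$ be the unit sphere in $\mathbb R^{n+1}$. Spherical coordinates give an analytic map $e:\mathbb R^n\to\mathbb S^n$ that sends every axis-parallel cube of side length $2\pi$ onto $\mathbb S^n$. A cap $\{b\in\mathbb S^n\mid b^\top b'>1-\eta\}$ has measure $O(\eta^{n/2})$. Hence there is $c_n\in(0,\frac12]$ such that, for any $\ell\ge0$ points $b_1,\dots,b_\ell\in\mathbb S^n$, some $b\in\mathbb S^n$ satisfies

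$$b^\top b_l\le1-c_n(\ell+1)^{-2/n}\quad\text{for all }l.\tag{11}$$

**Example 1** ($m=n+3$) Let $\rho':=\rho/(\rho-1)$ and $\bar\rho:=\max\{\rho,2\}$. Write $x=(u,v,\tau)\in\mathbb R^{n+1}\times\mathbb R\times\mathbb R$ and put

$$X:=\{\|u\|\le2,\ |v|\le1,\ |\tau|\le1\},\qquad f(x):=\tau-\frac{\|u\|^{\bar\rho}}{2\rho}.$$

Let $Z:=Z'\cup Z''$ with $Z':=[2,2+2\pi]^n$ and $Z'':=[0,1]^n$, let $\dot Z_0:=\{0\}$, and define

$$g(x,z):=\begin{cases}e(z)^\top u-v,&z\in Z',\\ z_1v-z_1^{\rho'}/\rho'-\tau,&z\in Z''.\end{cases}$$

The feasible points of $X$ are given by $\|u\|\le v$ and $\tau\ge v^\rho/\rho$. They satisfy $f(x)\ge\tau/2$ and $\|x\|^\rho=O(\tau)$, so the origin is a minimizer of order $\rho$. We can take $\xi=(0,1,2)$, and both smoothness conditions hold. For $\rho=2$ the data are analytic on each of the two cubes.

**Lemma 4** *In Example 1, $\alpha_k\ge c\,(k+1)^{-2\rho/(n(\rho-1))}$ for all $k$, with some $c>0$.*

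*Proof* Put $\eta_k:=c_n(k+1)^{-2/n}$. By (11), there is a unit vector $b$ with $b^\top e(z)\le1-\eta_k$ for all $z\in\dot Z_k\cap Z'$.

If $v^k>0$, the point $(v^kb/(1-\eta_k),\,v^k,\,\tau^k)$ is feasible for $\mathrm{SIP}(\dot Z_k)$. Optimality of $x^k$ then gives $(1-\eta_k)\|u^k\|\ge v^k$. For $v^k\le0$ this inequality is trivial. Hence

$$\alpha_k\ge\|u^k\|-v^k\ge\eta_k\|u^k\|\ge\eta_kv^k.\tag{12}$$

Since $0\in\dot Z_0$, we always have $\tau^k\ge0$. Suppose that iteration $j<k$ adds a point $z\in Z''$. Then $v^j>0$, $z_1=(v^j)^{\rho-1}$ and $\alpha_j\le(v^j)^\rho/\rho$. By (12) it follows that $z_1\ge\eta_j\ge\eta_k$.

So every $z\in\dot Z_k\cap Z''$ has $z_1=0$ or $z_1\ge\eta_k$. With $\bar v:=\eta_k^{1/(\rho-1)}/\rho'$, the point $(\bar vb,\bar v,0)$ is therefore feasible for $\mathrm{SIP}(\dot Z_k)$. Comparing objective values and using $\tau^k\ge0$, we get $\|u^k\|\ge\bar v$. Now (12) gives $\alpha_k\ge\eta_k^{\rho/(\rho-1)}/\rho'$. □

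The second example is an instance of the cluster effect known from branch-and-bound methods (Du and Kearfott 1994).

**Example 2** ($m=n+1$, $\rho>2$) Let $x=(u,\tau)\in X:=[-1,1]^n\times[-1,1]$, $Z:=[-1,1]^n$, $\dot Z_0:=\{0\}$, and

$$f(x):=\tau,\qquad g(x,z):=\|u\|^\rho-\|u-z\|^2-\tau.$$

Feasibility means $\tau\ge\|u\|^\rho$. Assumption 2 holds with $\xi=(0,1)$, and both smoothness conditions hold.

**Lemma 5** *In Example 2, $\alpha_k\ge c\,(k+1)^{-2\rho/(n(\rho-2))}$ for all $k$, with some $c>0$.*

*Proof* Define $R\in(0,1)$ by $R^{\rho-2}=\frac18(k+1)^{-2/n}$. The set $\dot Z_k$ has at most $k+1$ points. By a comparison of volumes, some $u$ with $\|u\|\le R$ has distance at least $\frac12R(k+1)^{-1/n}$ from all of them. The square of this bound is $2R^\rho$. Hence $(u,-R^\rho)$ is feasible for $\mathrm{SIP}(\dot Z_k)$, and $\alpha_k\ge-\tau^k\ge R^\rho$. □

In the last example the method has to approximate a sequence of shrinking spheres. Each sphere must be resolved finely before the method finds the constraint that leads to the next one.

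**Example 3** ($m=n+2$) Write $x=(u,\tau)\in\mathbb R^{n+1}\times\mathbb R$, and put $X:=\{\|u\|\le1,\ |\tau|\le1\}$, $f(x):=\tau$ and $Z:=[0,1]^n$.

For $j\ge1$ choose $C^\infty$ functions $\chi_j,\chi_j':\mathbb R^n\to[0,1]$. Their supports are to be pairwise disjoint subsets of $(0,1)^n$, and each function is to equal one on some cube. Choose smooth maps $e_j:\mathbb R^n\to\mathbb S^n$ that send the cube of $\chi_j'$ onto $\mathbb S^n$.

Let $\Gamma_j\ge1$ bound the derivatives of orders $0,\dots,j$ of $\chi_j$, $\chi_j'$ and $\chi_j'e_j$. Fix numbers $\omega_j>0$ with $\omega_j\le2^{-j}/\Gamma_j$ and $\omega_{j+1}\le\omega_j/2$. For radii $r_j\in(0,\frac14]$ put

$$s_1:=\omega_1,\qquad s_{j+1}:=r_j^{\rho-1},\qquad \beta_j:=8r_j^\rho/\omega_{j+1}.$$

We choose $r_1,r_2,\dots$ in turn, so small that

$$s_{j+1}\le\min\{\omega_{j+1},\,s_j/2\},\qquad \beta_j\le c_ns_jr_j/5,\tag{13}$$

and, for $j\ge2$,

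$$r_j\le r_{j-1}/4,\qquad \beta_j\le\omega_j\beta_{j-1}/16.\tag{14}$$

This is possible because $\rho>1$ and $s_j$ does not depend on $r_j$. One further smallness condition on $r_j$ is imposed in Lemma 6.

We define the *floor* and the *walls* of level $j$ by

$$F_j(x):=(1+\omega_j)\big(-\tau-\beta_j(1+\|u\|^2)\big),\qquad W_j(x,b):=-\tau+s_j(b^\top u-r_j),\quad b\in\mathbb S^n,$$

and we put

$$g(x,z):=-\tau+\sum_{j\ge1}\Big[\chi_j(z)\big(F_j(x)+\tau\big)+\chi_j'(z)\big(W_j(x,e_j(z))+\tau\big)\Big].$$

Since $s_j,\beta_j\le\omega_j$, the series and all its derivatives converge locally uniformly. Thus $g$ is $C^\infty$. The set $\dot Z_0$ consists of one point with $\chi_1=1$.

Each $g(\cdot,z)$ is a convex combination of $-\tau$ and one floor or wall. Moreover, $-\tau$ and all floors and walls occur among the functions $g(\cdot,z)$. If $\max_zg(x,z)>-\tau$, every maximizer therefore represents a floor or a wall exactly.

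Feasibility means that $\tau\ge0$ and $\tau\ge s_j(\|u\|-r_j)$ for all $j$. For a feasible point with $2r_j<\|u\|\le2r_{j-1}$, $j\ge2$, this gives

$$\tau\ge r_{j-1}^{\rho-1}\|u\|/2\ge2^{-\rho}\|u\|^\rho.$$

For $\|u\|>2r_1$ it gives $\tau>0$. So the origin is the unique global minimizer and has order $\rho$. We can take $\xi=(0,1)$.

**Lemma 6** *The radii in Example 3 can be chosen so that every run with global solutions is infinite and satisfies, for $\varepsilon_j:=\beta_j/2$ and all $j$,*

$$K(\varepsilon_j)\ge\psi(\varepsilon_j)\,\varepsilon_j^{-n(\rho-1)/(2\rho)}.$$

*Proof* We say that iteration $k$ belongs to *stage $j$* if the constraints of $\mathrm{SIP}(\dot Z_k)$ are $F_1,\dots,F_j$ and some walls of level at most $j$. The run starts in stage 1.

*Constraints added in stage $j$:* By (13) and (14), the point $(0,-\beta_j)$ is feasible for the discretized problem. Together with $F_j(x^k)\le0$, this shows that

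$$T:=-\tau^k\in[\beta_j,2\beta_j].$$

In particular $\alpha_k\ge\beta_j$. By (14),

$$2T\ge F_{j+1}(x^k)\ge(1+\omega_{j+1})T-4\beta_{j+1}\ge\big(1+\tfrac34\omega_{j+1}\big)T.\tag{15}$$

The floors of level at least $j+2$ have values at most $(1+\frac12\omega_{j+1})T$. The walls of level at least $j+1$ have values at most $T+s_{j+1}\|u^k\|$.

If $\|u^k\|\le2r_j$, this last bound is at most $T+2r_j^\rho\le(1+\frac14\omega_{j+1})T$. If $\|u^k\|>2r_j$, it is smaller than $T+s_j(\|u^k\|-r_j)$, which is the value of a wall of level $j$.

So the added constraint is either $F_{j+1}$ or a wall of level at most $j$. Hence the run is infinite. Since $\alpha_k\to0$, it passes through all stages in order. Stage $j$ begins without any wall of level $j$.

*Length of stage $j$:* Let $k$ be the iteration that adds $F_{j+1}$. No wall of level $j$ has a larger value at $x^k$, so (15) gives

$$\|u^k\|\le r_j+T/s_j\le r_j+2\beta_j/s_j.\tag{16}$$

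Let $\ell$ be the number of walls of level $j$ in $\mathrm{SIP}(\dot Z_k)$, and put $\eta:=5\beta_j/(s_jr_j)$. Suppose that $c_n(\ell+1)^{-2/n}\ge\eta$. Take $b$ from (11) for the normals of these walls, and put

$$R:=r_j+3\beta_j/s_j\le2r_j,\qquad x:=\big(Rb,\ -\beta_j(1+R^2)\big)\in X.$$

At $x$, the floors $F_1,\dots,F_j$ are non-positive. A wall of level $l<j$ has value at most $2\beta_j-s_lr_l/2\le0$. Each of the $\ell$ walls of level $j$ has value at most

$$2\beta_j+s_j\big(R(1-\eta)-r_j\big)=5\beta_j-s_jR\eta\le0.$$

Thus $x$ is feasible for $\mathrm{SIP}(\dot Z_k)$, and we obtain

$$-\beta_j(1+\|u^k\|^2)\le\tau^k\le-\beta_j(1+R^2).$$

This means $\|u^k\|\ge R$, contrary to (16). Hence $\ell+1>(c_n/\eta)^{n/2}$.

Stage $j$ has at least $\ell+1$ iterations, and $\alpha_k\ge\beta_j>\varepsilon_j$ throughout stages $1,\dots,j$. Since $r_j=(\omega_{j+1}\varepsilon_j/4)^{1/\rho}$, it follows that

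$$K(\varepsilon_j)\ge\Big(\frac{c_ns_jr_j}{5\beta_j}\Big)^{n/2}=C_j\,\varepsilon_j^{-n(\rho-1)/(2\rho)}.$$

Here $C_j>0$ depends only on $n$, $\rho$, $s_j$ and $\omega_{j+1}$, and not on $r_j$. When choosing $r_j$, we can therefore also require $\psi(\varepsilon_j)\le C_j$. □

*Proof of Theorem 2* Both dimensions of an example can be increased without changing the violations $\alpha_k$. To increase $n$, multiply $Z$ by a cube on which $g$ does not depend. To increase $m$, append a variable $x_l\in[-1,1]$, add $x_l$ to the objective, and add the constraint $-x_l\le0$. This variable vanishes in all iterates, and all hypotheses are preserved.

Note that $(m-1)(\rho-2)-(m-2)(\rho-1)=\rho-m$. There are three cases.

- If $n\le m-3$, then $\gamma=n(\rho-1)/(2\rho)$, and we use Example 1.
- If $n\ge m-1$ and $\rho\ge m$, then $\gamma=(m-1)(\rho-2)/(2\rho)$. As $\gamma>0$, we have $m\ge2$ and $\rho>2$. We use Example 2 with index dimension $m-1$.
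- Otherwise $m\ge3$, $n\ge m-2$ and $\gamma=(m-2)(\rho-1)/(2\rho)$. We use Example 3 with index dimension $m-2$.

In the first two cases, Lemmas 4 and 5 give $K(\varepsilon)+1\ge(c/\varepsilon)^\gamma$. This implies (i) and, with Theorem 1, also (ii). In the third case, (i) is Lemma 6. □

## 5 Convergence of stationary points

Schwientek et al. (2021, Sect. 3.1) show that (1) can fail if the radii of the local minimizers tend to zero. Their objective function is not differentiable. They also raise the question of stationary iterates. Seidel and Küfer (2022) prove stationarity of limit points for their modified method. Here we obtain error bounds and iteration counts for Algorithm 1.

A feasible point $x\in U$ of $\mathrm{SIP}(\dot Z)$ is called *stationary* if there are finitely many pairs $(i_l,z_l)\in I\times\dot Z$ and multipliers $\lambda_l\ge0$ with

$$Df(x)+\sum_l\lambda_lD_1\tilde g_{i_l}(x,z_l)=0,\qquad \tilde g_{i_l}(x,z_l)=0\ \text{ for all }l.$$

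We call the problem *tame* if the restrictions of $f$ and $\alpha$ to some ball around $x^*$ are definable in an o-minimal structure on the real field. This holds if $f$, $g_i$, $t$ and $Z$ are semialgebraic. It also holds if $Z$ is a finite union of boxes, $f$ is analytic near $x^*$, and the $\tilde g_i$ are analytic near $\{x^*\}\times Z$.

We use two facts from van den Dries and Miller (1996).

- *Monotonicity:* A definable real function on $(0,s_0)$ is continuous, and constant or strictly monotone, on some interval $(0,s_1)$.
- *Curve selection:* Every point in the closure of a definable set is the limit, as $s\downarrow0$, of a definable curve in that set.

The next theorem is related to results of Anitescu (2000) and of Drusvyatskiy and Ioffe (2015). They derive isolatedness and stability of stationary points from quadratic growth, for finite programs and for semialgebraic functions respectively. In our situation the stationary points belong to varying relaxations of the problem.

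**Theorem 3** *Let Assumptions 1 and 2 and $(\mathrm S_x)$ hold. Suppose that $1\le\rho<2$, or that $\rho=2$ and the problem is tame. Let the iterates converge to $x^*$, and let $x^k$ be stationary for $\mathrm{SIP}(\dot Z_k)$ for all large $k$. Then the error bounds (5) hold.*

*Moreover, assertions (i) and (ii) of Theorem 1 hold with these hypotheses in place of Assumption 3. So does assertion (iii) if $Df(x^*)\ne0$.*

*Proof* Take the ball $B$ from Lemma 1, shrinking it in the tame case so that $f$ and $\alpha$ are definable on it. Let $x\in B$ be stationary for some discretized problem. Applying the stationarity equation to $\xi$ and using Lemma 1(i), we find

$$\sum_l\lambda_l\le2\,Df(x)\xi\le\Lambda$$

with a constant $\Lambda$ that does not depend on $x$ or on the discretization.

The Lagrange function $f+\sum_l\lambda_l\tilde g_{i_l}(\cdot,z_l)$ has value $f(x)$ and gradient zero at $x$. Its gradient is Lipschitz continuous with a uniform constant, and the function is at most $f+\Lambda\alpha$. Hence there is a uniform constant $C$ with

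$$f(x')+\Lambda\alpha(x')\ge f(x)-C\|x'-x\|^2\quad\text{for all }x'\in B.\tag{17}$$

Let $\Sigma$ be the set of all $x\in B$ that satisfy (17). Taking $x'=x^*$ and using Lemma 1(iii), we get

$$q_0\|x-x^*\|^\rho-c_0\alpha(x)\le f(x)-f(x^*)\le C\|x-x^*\|^2\quad\text{for }x\in\Sigma.\tag{18}$$

We claim that $\|x-x^*\|^\rho=O(\alpha(x))$ for $x\in\Sigma$ near $x^*$. For $\rho<2$ this is immediate from (18).

Let $\rho=2$, and suppose that the claim fails. Then $(x^*,0)$ lies in the closure of the definable set

$$\{(x,\eta)\mid x\in\Sigma,\ x\ne x^*,\ \alpha(x)=\eta\|x-x^*\|^2\}.$$

Curve selection gives a definable curve $x(s)$ in $\Sigma$. By monotonicity we can parametrize it so that $\|x(s)-x^*\|=s$, and then $\alpha(x(s))=o(s^2)$. Bounded definable functions have one-sided limits. In view of (18), there are a unit vector $b$ and a number $\kappa\in[q_0,C]$ with

$$x(s)=x^*+sb+o(s),\qquad f(x(s))=f(x^*)+\kappa s^2+o(s^2).$$

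Fix $\theta\in(0,1)$ and apply (17) with $x=x(s)$ and $x'=x(\theta s)$. Dividing by $s^2$ and letting $s\downarrow0$ yields $\kappa\theta^2\ge\kappa-C(1-\theta)^2$, that is,

$$\kappa(1+\theta)\le C(1-\theta).$$

This is false for $\theta$ close to one, which proves the claim.

The claim and (18) give (5), since $\rho\le2$. In the proof of Theorem 1, Assumption 3 was used only through (5) and the convergence $x^k\to x^*$, except in the case $Df(x^*)=0$ of assertion (iii). This proves the remaining statements. □

## 6 Conclusions and future research

We have complemented the error estimate for the TDM by a count of the iterations. At a minimizer of order one, the best iterates converge R-superlinearly under the hypotheses of that estimate alone. At a minimizer of order $\rho>1$, under $(\mathrm S_x)$ and $(\mathrm S_z)$ and with $Df(x^*)\neq0$ if $\rho>2$, the worst-case exponent is the number $\gamma$ in (2). Quadratic growth and the constraint qualification therefore do not guarantee linear convergence once $m\ge3$, even for $C^\infty$ data.

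Three questions remain open here.

(1) Outside the cases of Theorem 2(ii), our lower bound holds only along a sequence of tolerances and contains the arbitrarily slowly decreasing factor $\psi$. This determines the exponent, but not the exact order for a fixed problem. We also do not claim that the bound $O(\log^2(1/\varepsilon))$ for $\gamma_x=0$ is sharp.

(2) If $\rho>2$ and $Df(x^*)=0$, only part (ii) of Theorem 1 applies. We have not determined the exact exponent in this case.

(3) Our counting arguments use that no discretization point is ever removed. It would be useful to know which deletion rules preserve the exponent $\gamma$.
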